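# Excess Risk Bounds for Multi-Task Learning with an Unknown Preprocessor

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

If several tasks shared a known preprocessor, each would be a linear problem in features chosen to suit it. A central question in multi-task learning, going back to Baxter [2], is how much of this advantage survives when the preprocessor must be learned from the same data. Maurer [10] gave dimension-free bounds for Hilbert-Schmidt preprocessors. These were extended to trace norm constraints [11], nonlinear representations [12] and families of kernels [16]. With $m$ tasks and $n$ examples per task, the cost of the preprocessor in these bounds vanishes as $m$ grows, and a term of order $1/\sqrt n$ remains.

Under a strongly convex loss, a learner who knows the preprocessor can do much better than $1/\sqrt n$. Tewari [17] brought such losses and local Rademacher averages to Maurer's setting, and Yousefi et al. [21] developed this approach for many norm constraints. The resulting rates depend on the whole class and on the spectrum of the raw inputs. They do not register the purpose of a good preprocessor, which is to change that spectrum. Fast rates are also known for representations of fixed finite width under distributional conditions [3, 4, 22], and when the best risk is small [19]. For wide representations of bounded norm, the rate in [3] is again $1/\sqrt n$.

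We show that the fast rate of the known preprocessor can be attained, at an additive price that is governed by a single real-valued function learned from all $mn$ examples. Suppose the loss is Lipschitz and strongly convex, and compare with any bounded predictors that are linear on top of a shared preprocessor $T$. We construct one estimator whose excess risk is at most of order

$$\ln(e+t)\left(\frac1m\sum_{l=1}^m r_l^*+\frac1n\right)+t\,G_0 .$$

Here $r_l^*$ is the usual local Rademacher bound for task $l$ when $T$ is known. The number $G_0$ is a worst-case Gaussian average of a base class of real-valued functions on $mn$ points, and $t$ is the size of $T$ relative to that class. In Maurer's setting $tG_0=\|T\|_{HS}/\sqrt{mn}$.

The preprocessor may be nonlinear and of infinite width. The model need not be correctly specified, and the tasks may have unrelated, uncentered input distributions. For every convex symmetric base class, we show that no estimator can improve the coefficients in a localized form of the bound by more than logarithmic factors and an additive $t/mn$. For linear and for smooth preprocessors we obtain lower bounds that match up to constants. The estimator averages clipped networks, so its output need not lie in the comparison class. We make no claim about computational efficiency.

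The main step replaces $T$ by a few Gaussian projections of itself, the same ones for all tasks. Each task reconstructs its predictor from them without bias. The variance calculation comes from randomized linear algebra [6], and sketches of this dimension are familiar for a single known kernel [20]. The estimator is a version of $Q$-aggregation [8]. Its analysis uses Vitale's inequality [18], whose relation to statistical complexity is developed in [15].

We now fix the setting. Task $l$ is a distribution $P^l$ on $\mathcal X\times\mathcal Y$, from which we observe $(x_i^l,y_i^l)_{i\le n}$. All $N=mn$ examples are independent. For a tuple of functions $q=(q_1,\dots,q_m)$, put

$$Pq=\frac1m\sum_l\mathbb E\,q_l(x^l,y^l),\qquad P_Nq=\frac1N\sum_{l,i}q_l(x_i^l,y_i^l).$$

A tuple of predictors $F$ has risk $R_\phi(F)=P\phi(F,\cdot)$ and empirical risk $\hat R_\phi(F)=P_N\phi(F,\cdot)$. The loss $\phi:[-3,3]\times\mathcal Y\to\mathbb R_+$ satisfies the two conditions of [17] on its domain.

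**Assumption 1** There is $C>0$ such that, for all $z,z',y$,
$$\frac{\phi(z,y)+\phi(z',y)}2-\phi\Big(\frac{z+z'}2,y\Big)\ge C|z-z'|^2 .$$

**Assumption 2** Each $\phi(\cdot,y)$ is $L$-Lipschitz.

Taking $z=-z'=3$ gives $C\le L/12$. The square loss with labels $\pm1$ has $C=1/4$ and $L=8$. The letter $c$ denotes universal constants that may change from line to line. We assume measurability where it is needed.

The learner is given a *base class* $\mathcal F$ of functions $\mathcal X\to[-1,1]$. For $B\subseteq\mathbb R^N$ let $w(B)=\mathbb E\sup_{b\in B}\langle\xi,b\rangle$ be its width, where $\xi$ is standard Gaussian. Let $G_0,G_1,\dots$ be positive numbers with the following property. For any points $x_1,\dots,x_N$ and weights $\mu_i\ge0$ with $\sum_i\mu_i\le1$, the set

$$\{(\sqrt{\mu_i}f(x_i))_{i\le N}:f\in\mathcal F\}\tag{1}$$

is a union of at most $e^h$ sets of width at most $\sqrt N\,G_h$. For $G_0$ one can take any positive upper bound on $2\sup_{x_1,\dots,x_N}\mathbb E\sup_f\frac1N\sum_i\xi_if(x_i)$. To see this, repeat $x_i$ exactly $\lceil N\mu_i\rceil$ times and use the contraction principle.

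A *preprocessor* is a map $T$ from $\mathcal X$ to a separable Hilbert space $H$. Let $g$ be the isonormal process on $H$, that is, the centered Gaussian process with $\mathbb E\,g(z)g(z')=\langle z,z'\rangle$. We say that $T$ has *size at most $t$* if there are $s\ge0$ and $f\in\mathcal F$, both functions of $g$, such that

$$\mathbb Es^2\le t^2\qquad\text{and}\qquad g(Tx)=sf(x)\ \text{ almost surely}.\tag{2}$$

The identity is required for each $x$ in a set of full measure under every task. This is a version of the $\ell$-norm of Banach space theory. It implies $\|Tx\|\le t$. Here are three examples.

1. Let $\mathcal X$ be the unit ball of $H$ and let $\mathcal F$ consist of the linear functionals of norm at most one. A linear $T$ has size at most $\|T\|_{HS}$, and we can take $G_0=1/\sqrt N$.
2. On the Euclidean unit ball, let $\mathcal F$ consist of the real-valued ReLU networks of depth $d$ and any width, without biases, whose layers have Frobenius norm at most one. A vector-valued network of this kind whose last layer has Frobenius norm $t$ has size at most $t$. By homogeneity and [5, Theorem 1], we can take $G_0=c\sqrt{d/N}$.
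3. Let $\mathcal F$ be the unit Hölder ball of order $\beta>p/2$ on $[0,1]^p$. The feature map of a kernel has size at most $t$ if the Gaussian process with that covariance has mean squared Hölder norm at most $t^2$. The uniform entropy of $\mathcal F$ is $O(\epsilon^{-p/\beta})$ [7]. Covering by $e^m$ balls and applying Dudley's bound to each gives $G_m=O(m^{-\beta/p}/\sqrt n)$.

A *comparator* is a pair $(\mathbf v,T)$ with $\max_l\|v_l\|\le1$ whose predictors $F_l^*(x)=\langle Tx,v_l\rangle$ satisfy $|F_l^*(x^l)|\le1$ almost surely. The last condition is automatic if $t\le1$, and other ranges are handled by rescaling. We write $R_\phi(\mathbf v,T)$ for its risk. Let $\lambda_1^l\ge\lambda_2^l\ge\cdots$ be the eigenvalues of $\Sigma_l=\mathbb E\,Tx^l\otimes Tx^l$, and put $\Lambda=\ln(e+t)$.

It remains to define the estimator. A *network* $F$ is specified by integers $K_l\ge1$, features $f_j\in\mathcal F$ and real coefficients $u_{lj}$, through

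$$F_l=\sum_{j\le K_l}u_{lj}f_j .$$

Set $u_{lj}=0$ for $j>K_l$. With $K=\max_lK_l$ and $\kappa=C/(8L)$, define

$$b_l=\Big\lceil\ln\Big(e+\sum_j|u_{lj}|\Big)\Big\rceil,\qquad S=\sum_j\Big(\frac1m\sum_lu_{lj}^2\Big)^{1/2},$$

$$\Omega(F)=c_0\min_{h\ge0}\Big\{\sum_lK_lb_l+hK+\kappa NSG_h\Big\}.$$

The universal constant $c_0$ is fixed in Lemma 2. We clip predictions with the odd function $\tau$ given by $\tau(z)=z$ on $[0,2]$ and $\tau(z)=3-1/(z-1)$ for $z\ge2$. For a finitely supported distribution $\theta$ over networks, let

$$F_\theta=\mathbb E_\theta\,\tau F,\qquad V_\theta=\mathbb E_\theta(\tau F-F_\theta)^2,\qquad \operatorname{pen}(\theta)=\frac{64L^2}{CN}\,\mathbb E_\theta\,\Omega(F).$$

The estimator is $\hat F=F_{\hat\theta}$, where $\hat\theta$ minimizes

$$Q(\theta)=\hat R_\phi(F_\theta)+C\,P_NV_\theta+\operatorname{pen}(\theta)$$

to within $L^2/(CN)$. It uses no knowledge of $T$, $t$ or the distributions.

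## 2 Results for an Unknown Preprocessor

**Lemma 1.** *Let $(\mathbf v,T)$ be a comparator of size at most $t$, and let $k_1,\dots,k_m\ge1$ and $h\ge0$ be integers. There is a random network $F$ such that $\mathbb EF_l(x)=F_l^*(x)$ for almost every input $x$ of task $l$, and*

$$P\,\mathbb E(F-F^*)^2\le\mathcal E:=\frac1m\sum_l\frac1{k_l}\sum_{j>k_l}\lambda_j^l,\tag{3}$$

$$\mathbb E\,\Omega(F)\le c\Big(\Lambda\sum_lk_l+h\max_lk_l+\kappa NtG_h\Big).\tag{4}$$

*Proof.* Let $\bar k$ be the mean of the $k_l$, and replace each $k_l$ by $\max(k_l,\lceil\bar k\rceil)$. This does not increase $\mathcal E$ or $\max_lk_l$, and it at most triples $\sum_lk_l$. Afterwards the mean is at most twice the minimum. Put $K_l=2k_l+2$ and $K_*=\min_lK_l$, so that $\frac1m\sum_lK_l\le2K_*$.

Take independent isonormal processes $g_1,g_2,\dots$, with corresponding pairs $(s_j,f_j)$ from (2). All tasks will use this one sequence.

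Let $U_l$ be the span of $v_l$ and $k_l$ leading eigenvectors of $\Sigma_l$. Choose an orthonormal basis $e_1,\dots,e_d$ of $U_l$, where $d\le k_l+1$. The $d\times K_l$ matrix $\Gamma=(g_j(e_i))_{i,j}$ is standard Gaussian. Writing $v_l$ in this basis, set

$$a_l=\Gamma^\top(\Gamma\Gamma^\top)^{-1}v_l,\qquad u_{lj}=a_{lj}s_j .$$

The inverse Wishart formula $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(K_l-d-1)$ gives $\mathbb E|a_l|^2\le1/k_l$. The columns of $\Gamma$ are exchangeable, so

$$\mathbb Ea_{lj}^2\le\frac1{k_lK_l}\le\frac4{K_l^2}.\tag{5}$$

Since $\Gamma a_l=v_l$, we have $\sum_ja_{lj}g_j(z)=\langle z,v_l\rangle$ for $z\in U_l$. If $\Pi_l^\perp$ is the projection onto $U_l^\perp$, then

$$F_l(x)=\sum_{j\le K_l}a_{lj}g_j(Tx)=F_l^*(x)+\sum_{j\le K_l}a_{lj}\,g_j(\Pi_l^\perp Tx).$$

The restrictions of the $g_j$ to $U_l^\perp$ are independent of $a_l$. The last sum therefore has mean zero and variance at most $\|\Pi_l^\perp Tx\|^2/k_l$. Averaging over inputs and tasks proves (3).

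By (5) and the Cauchy-Schwarz inequality, $\mathbb E\sum_j|u_{lj}|\le2t$. Jensen's inequality then gives $\mathbb Eb_l\le1+\ln(e+2t)\le3\Lambda$. At most a fraction $2K_*/j$ of the tasks have $K_l\ge j$, so

$$\mathbb ES\le t\sum_j\Big(\frac1m\sum_{l:K_l\ge j}\frac4{K_l^2}\Big)^{1/2}\le t\Big(2+\sum_{j>K_*}\frac2j\sqrt{\frac{2K_*}j}\Big)\le8t .$$

These estimates and $K_l\le4k_l$ give (4). □

In the next lemma a network is identified with its vector of $N$ values on the sample.

**Lemma 2.** *There is a universal choice of $c_0$ such that, for all sample inputs and all $a\in\mathbb R^N$,*

$$\mathbb E_\xi\exp\sup_F\big\{\kappa\langle\xi,\tau F-a\rangle-\kappa^2|\tau F-a|^2-\Omega(F)\big\}\le1 .$$

*Proof.* See Appendix A. □

**Lemma 3.** *For each fixed $\theta_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_\phi(\hat F)\le R_\phi(F_{\theta_0})+2C\,PV_{\theta_0}+\operatorname{pen}(\theta_0)+\frac{L^2}{CN}\Big(2+96\ln\frac1\delta\Big).$$

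*Proof.* We follow the method of [8]. Define

$$\psi_\theta=\phi(F_\theta,\cdot)-\phi(F_{\theta_0},\cdot),\qquad q_\theta=\mathbb E_\theta(\tau F-F_{\theta_0})^2=V_\theta+(F_\theta-F_{\theta_0})^2 .$$

We have $V_{(\theta+\theta_0)/2}=\frac12(V_\theta+V_{\theta_0})+\frac14(F_\theta-F_{\theta_0})^2$. With Assumption 1, this gives

$$Q\Big(\frac{\theta+\theta_0}2\Big)\le\frac{Q(\theta)+Q(\theta_0)}2-\frac{3C}4P_N(F_\theta-F_{\theta_0})^2 .$$

For $\theta=\hat\theta$ the left side is at least $Q(\hat\theta)-L^2/(CN)$. Rearranging,

$$P_N\psi_{\hat\theta}+C\,P_Nq_{\hat\theta}+\operatorname{pen}(\hat\theta)\le C\,P_NV_{\theta_0}+\operatorname{pen}(\theta_0)+\frac{2L^2}{CN}.$$

Add $(P-P_N)\psi_{\hat\theta}$ to both sides and use $-P_Nq=\frac12(P-P_N)q-\frac12(P+P_N)q$. We obtain

$$P\psi_{\hat\theta}\le2C\,PV_{\theta_0}+\operatorname{pen}(\theta_0)+\frac{2L^2}{CN}+Z_0+Z(\psi)+Z(Cq/2),\tag{6}$$

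where $Z_0=C(P_N-2P)V_{\theta_0}$ and

$$Z(\chi)=\sup_\theta\Big\{(P-P_N)\chi_\theta-\frac C4(P+P_N)q_\theta-\frac12\operatorname{pen}(\theta)\Big\}.$$

Let $\eta=CN/(32L^2)$. We show that each of the last three terms in (6) satisfies $\mathbb Ee^{\eta Z}\le1$. For $Z_0$ this follows from independence, the bound $0\le V_{\theta_0}\le9$, and $e^z\le1+2z$ on $[0,1]$.

For $Z(\chi)$, use Jensen's inequality to replace $P$ by the empirical measure of an independent sample. The offset term is unchanged when corresponding examples in the two samples are swapped. Symmetrization and the Cauchy-Schwarz inequality therefore give

$$\mathbb Ee^{\eta Z(\chi)}\le\mathbb E\exp\Big(2\eta\sup_\theta\Big\{\frac1N\sum_{l,i}\sigma_i^l\chi_{\theta,l}(x_i^l,y_i^l)-\frac C4P_Nq_\theta-\frac14\operatorname{pen}(\theta)\Big\}\Big),\tag{7}$$

with independent Rademacher signs $\sigma_i^l$.

We use the contraction inequality in the following form [9, proof of Theorem 4.12]. If $\varphi$ is $L'$-Lipschitz, $\varphi(0)=0$ and $B\subseteq\mathbb R^2$, then

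$$\mathbb E\exp\sup_{b\in B}(b_1+\sigma\varphi(b_2))\le\mathbb E\exp\sup_{b\in B}(b_1+\sigma L'b_2).$$

We apply it one example at a time, with $L'=2L\sqrt{2/\pi}\ge L$.

For $\chi=\psi$, contraction replaces $\psi_\theta$ by $L'(F_\theta-F_{\theta_0})$. The expression in braces is then affine in $\theta$, so the supremum can be taken over single networks. For $\chi=Cq/2$, the expression is already affine. We first pass to single networks and then contract, since $z\mapsto Cz^2/2$ is $L$-Lipschitz on $[-6,6]$.

In both cases, $L'\sigma$ has the law of $2L\,\mathbb E[\xi\mid\operatorname{sign}\xi]$ for a standard Gaussian $\xi$. By Jensen's inequality we may replace the former by $2L\xi$. Since $4\eta L/N=\kappa$ and $\eta C/(2N)=\kappa^2$, the resulting bound on (7) is the expression in Lemma 2, with $a=F_{\theta_0}$, averaged over the sample. It is at most one.

Hölder's inequality now shows that the sum $Z$ of the three terms satisfies $\mathbb Ee^{\eta Z/3}\le1$. Markov's inequality finishes the proof. □

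**Theorem 4.** *Let the loss satisfy Assumptions 1 and 2. Fix any task distributions, any comparator $(\mathbf v,T)$ of size at most $t$, and any integers $k_1,\dots,k_m\ge1$ and $h\ge0$. With probability at least $1-\delta$,*

$$R_\phi(\hat F)-R_\phi(\mathbf v,T)\le\frac Lm\sum_l\frac1{k_l}\sum_{j>k_l}\lambda_j^l+cLtG_h+\frac{cL^2}{Cmn}\Big(\Lambda\sum_lk_l+h\max_lk_l+\ln\frac1\delta\Big).$$

*The same bound holds in expectation without the term $\ln(1/\delta)$.*

*Proof.* Let $F$ be the random network of Lemma 1. If $|z_0|\le1$, then

$$|\tau(z)-z|\le(|z-z_0|-1)_+\le(z-z_0)^2/4 .$$

Because $F$ is unbiased, this gives $P|\mathbb E\tau F-F^*|\le\mathcal E/4$. Also $P\,\mathbb E(\tau F-F^*)^2\le\mathcal E$, since $\tau$ is 1-Lipschitz and fixes $F^*$.

Let $\theta$ be the empirical distribution of $J$ independent copies of $F$. Then $\mathbb E\,PV_\theta\le\mathcal E$ and $\mathbb E\,P|F_\theta-F^*|\le\mathcal E/4+3/\sqrt J$. By Assumption 2, some realization $\theta_0$ satisfies

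$$R_\phi(F_{\theta_0})-R_\phi(\mathbf v,T)+2C\,PV_{\theta_0}+\operatorname{pen}(\theta_0)\le\Big(\frac L4+2C\Big)\mathcal E+\frac{3L}{\sqrt J}+\frac{64L^2}{CN}\mathbb E\,\Omega(F).$$

Choose $J$ with $3L/\sqrt J\le L^2/(CN)$. Apply Lemma 3 and (4), and recall that $C\le L/12$ and $\kappa=C/(8L)$. Integrating the tail gives the bound in expectation. □

If $T$ were known, the local Rademacher bound for task $l$ would be the largest solution $r_l^*$ of

$$r=\Big(\frac1n\sum_j\min(\lambda_j^l,r)\Big)^{1/2};$$

see [1, 13]. When one truncation level is used for all tasks, the corresponding quantity is

$$\rho(T)=\min_{k\ge1}\Big\{\frac kn+\frac1{mk}\sum_l\sum_{j>k}\lambda_j^l\Big\}.$$

**Corollary 5.** *In the setting of Theorem 4, each of the following holds with probability at least $1-\delta$, and in expectation without the term $\ln(1/\delta)$:*

$$R_\phi(\hat F)-R_\phi(\mathbf v,T)\le\frac{cL^2}C\Big[\Lambda\Big(\frac1m\sum_lr_l^*+\frac1n\Big)+\frac{\ln(1/\delta)}{mn}\Big]+cLtG_0,\tag{8}$$

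$$R_\phi(\hat F)-R_\phi(\mathbf v,T)\le\frac{cL^2}C\Big[\Big(\Lambda+\frac hm\Big)\rho(T)+\frac{\ln(1/\delta)}{mn}\Big]+cLtG_h.\tag{9}$$

*Proof.* For (8), take $h=0$ and $k_l=\lfloor nr_l^*\rfloor+1$. If $r_l^*=0$, all eigenvalues of $\Sigma_l$ vanish. Otherwise at most $nr_l^*$ of them reach $r_l^*$, and hence $\sum_{j>k_l}\lambda_j^l\le n(r_l^*)^2\le k_lr_l^*$. For (9), let every $k_l$ be the minimizer in $\rho(T)$. □

In Example 1 we have $\frac1m\sum_lr_l^*\le t\sqrt{\|\bar\Sigma\|/n}$, where $\bar\Sigma$ is the average second moment of the raw inputs. The right side is the per-task term of [11]. Bound (8) replaces it by the fast rate of the particular $T$, while the other term is $t/\sqrt{mn}$.

We turn to lower bounds, which use the square loss and labels $\pm1$.

**Lemma 6.** *Split the tasks into $k\le m$ groups of at most $\lceil m/k\rceil$ tasks each. Let all inputs be uniform on $d$ distinct points $x_1,\dots,x_d$, where $kd\le3N$, and put $a^2=kd/(12N)$. For $\epsilon\in\{\pm1\}^{k\times d}$, let $\mathbb E[y\mid x_i]=a\epsilon_{ji}$ in group $j$. For every estimator there is an $\epsilon$ at which its expected excess risk over the regression functions is at least $a^2/2$.*

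*Proof.* This is Assouad's argument. We have $a\le1/2$. Flipping one sign changes the law of at most $2N/k$ examples, each by a Kullback-Leibler divergence of

$$\frac ad\ln\frac{1+a}{1-a}\le\frac{3a^2}d .$$

The total is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. For uniformly random $\epsilon$, the mean squared error at each point of each task is thus at least $a^2/2$. The excess risk is the average of these errors. □

Let $\gamma_d$ be the supremum of those $\gamma\ge0$ for which the restriction of $\mathcal F$ to some $d$ points contains $[-\gamma,\gamma]^d$. The next theorem says that (9) is nearly the best inequality of its form for every convex symmetric base class.

**Theorem 7.** *Let $\mathcal F$ be convex and symmetric, and fix $m,n$, $A\ge1$ and $B\ge0$. Suppose that, under the square loss, some estimator has expected excess risk at most $A\rho(T)+Bt$ for all tasks, all $t$ and all comparators of size at most $t$.*

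*(a) For $48Am\le d\le N$, we have $B\ge\frac1{14}\gamma_d\sqrt{d/N}$.*

*(b) Let each $G_h$ be within $1/N$ of the infimum of its admissible values. Then, for every loss satisfying Assumptions 1 and 2 and every comparator of size at most $t$,*

$$\mathbb ER_\phi(\hat F)-R_\phi(\mathbf v,T)\le\frac{cL^2}C\big(\Lambda+A\ln2N\big)\rho(T)+cLt\Big(B\ln^{3/2}2N+\frac1N\Big).$$

*Proof.* (a) Fix $0<\gamma<\gamma_d$ and use Lemma 6 with one group on the corresponding points. The regression functions form the comparator with $H=\mathbb R$, $Tx_i=a\epsilon_i$ and $v_l=1$. It has size at most $a/\gamma$, and $\rho(T)=1/n$. Hence

$$a^2/2\le A/n+Ba/\gamma .$$

The condition on $d$ gives $A/n\le a^2/4$. Therefore $B\ge a\gamma/4\ge\frac1{14}\gamma\sqrt{d/N}$.

(b) Say that $d$ points are $\gamma$-shattered if there are levels $\ell_i$ such that, for every sign vector $\epsilon$, some $f_\epsilon\in\mathcal F$ has $\epsilon_i(f_\epsilon(x_i)-\ell_i)\ge\gamma$ for all $i$. The functions $(f_\epsilon-f_{-\epsilon})/2$ then show that the support function of the restricted class is at least $\gamma\|\cdot\|_1$. By convexity, $\gamma_d\ge\gamma$.

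Put $h_0=\lceil48Am\rceil$. By (a), the $\gamma$-shattering dimension of $\mathcal F$ on any $N$ points is at most $\max(h_0,196B^2N/\gamma^2)$.

Mendelson and Vershynin [14, Theorem 1] prove the following for classes bounded by one and any probability measure. The logarithm of the $L_2$ covering number at radius $r<1$ is at most $c\ln(2/r)$ times the shattering dimension at scale $r/c$. So the covering numbers $\mathcal N(r)$ of the set (1) satisfy

$$\ln\mathcal N(r)\le c\ln(2N)\max\big(h_0,B^2N/r^2\big)\qquad(1/N\le r\le1).$$

Let $r_0=\min\{1,\max(1/N,B\sqrt{N/h_0})\}$. The set (1) is covered by $e^h$ balls of radius $r_0$, with $h=\lceil ch_0\ln2N\rceil$. By Dudley's bound truncated at $1/N$, its part in each ball has width at most

$$\frac c{\sqrt N}+c\int_{1/N}^{r_0}\sqrt{\ln\mathcal N(r)}\,dr\le c\sqrt N\Big(\frac1N+B\ln^{3/2}2N\Big).$$

This bounds $G_h$, and (9) gives the claim. □

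In two of the examples, the number of tasks needed to reach the rate of the known preprocessor can be determined up to constants.

**Corollary 8.** *Use the square loss with labels $\pm1$.*

*(a) In Example 1 with $H$ infinite-dimensional, consider all tasks with $\mathbb E[y^l\mid x^l]=\langle Tx^l,v_l\rangle$, where $\|T\|_{HS}\le1$ and $\|v_l\|\le1$. Under the further restriction $\lambda_j^l\le j^{-\alpha}$ for all $j,l$, with $\alpha\ge2$, the minimax expected excess risk is of order*

$$n^{-\alpha/(\alpha+1)}+(mn)^{-1/2}.$$

*Under the restriction $\operatorname{rank}T\le k$ instead, with $1\le k\le n^{1/3}$, it is of order $k/n+(mn)^{-1/2}$. The constants are universal, and $\hat F$ attains both rates without knowing $\alpha$ or $k$.*

*(b) In Example 3, suppose $m\ge n^{p/(2\beta)}$. Then $\hat F$ has expected excess risk $O(\rho(T))$ for all tasks and all comparators of size at most one. Conversely, if some estimator guarantees $A\rho(T)$ for all of these, with $A\ge1$, then $m\ge c'n^{p/(2\beta)}$. The constants depend only on $\beta$ and $p$, and $c'>0$ also on $A$.*

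*Proof.* (a) For the upper bounds, use Theorem 4 with $h=0$, and with $k_l=\lceil n^{1/(\alpha+1)}\rceil$ or $k_l=k$.

For the lower bounds, take the points in Lemma 6 to be orthonormal, and regard each row of $\epsilon$ as a vector in their span. First use $m$ groups, with $d=\lfloor n^{1/(\alpha+1)}\rfloor$ or $d=k$. Let $T$ be $a\sqrt d$ times the projection onto the span, and let $v_l=\epsilon_l/\sqrt d$. Then $\|T\|_{HS}^2=d^3/(12n)\le1$, and each $\Sigma_l$ has $d$ nonzero eigenvalues, all equal to $d/(12n)$. The relevant restriction holds, and the lower bound is $d/(24n)$.

Next use one group, with $d=\lceil\sqrt N\rceil$, $T=a\,\epsilon\otimes\epsilon/\sqrt d$ and $v_l=\epsilon/\sqrt d$. This $T$ has rank one and $\|T\|_{HS}=d/\sqrt{12N}\le1$. Both restrictions hold, and the lower bound is at least $1/(24\sqrt N)$.

(b) Apply (9) with $h=m$. We have $G_m=O(1/n)$ and $\rho(T)\ge1/n$, which proves the first claim.

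For the converse, let $d=\lceil25Am\rceil$. If $d>3N$, then $n<9A$ and the claim holds for small enough $c'$. Otherwise take the one-group example from Theorem 7(a). On it, Lemma 6 forces an excess risk of at least $d/(24N)>A\rho(T)$. If $\gamma_d>a$, that example has size at most one, a contradiction. Hence $\gamma_d\le a\le c\sqrt{A/n}$. Disjoint bump functions show that $\gamma_d$ is at least a constant times $d^{-\beta/p}$, and the claim follows. □

## Appendix A

We prove Lemma 2 using four facts about bounded sets $B\subseteq\mathbb R^N$. The first three are in [9, Chapter 3], and the fourth is from [18].

- **(Sudakov)** For $j\ge1$, $B$ is a union of at most $e^j$ subsets of diameter at most $c\,w(B)/\sqrt j$.
- **(Sudakov-Fernique)** A 1-Lipschitz map does not increase width.
- **(Concentration)** A union of $M$ sets, each of width at most $\omega$ and contained in the ball of radius $r$ about the origin, has width at most $\omega+r\sqrt{2\ln M}$.
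- **(Vitale)** $\mathbb E\exp\sup_{b\in B}\{\langle\xi,b\rangle-|b|^2/2\}\le e^{w(B)}$.

Fix integers $K_l,b_l\ge1$, $h\ge0$ and $\nu\ge1$, which together we call a *type*. Let $\mathcal A\subseteq\mathbb R^N$ consist of the networks with these $K_l$ and $b_l$ and with $S\le\bar S:=\nu/(\kappa NG_h)$. Put $D=\sum_lK_l$. We shall show that

$$\mathbb E\exp\sup_{y\in\mathcal A}\big\{\kappa\langle\xi,\tau y-a\rangle-\kappa^2|\tau y-a|^2\big\}\le\exp\Big(c_1\Big[\sum_lK_lb_l+hK+\nu\Big]\Big)\tag{10}$$

for a universal $c_1$. The first step splits $\mathcal A$ into parts that are close to subspaces, and the second treats one part.

**Step 1.** Let $I_j=\{l:K_l\ge j\}$ and $m_j=|I_j|$, so that $\sum_jm_j=D$. Let $s_j$ be the least multiple of $\sqrt m\,\bar S/K$ that strictly exceeds $(\sum_lu_{lj}^2)^{1/2}$. Then $\sum_js_j\le2\sqrt m\,\bar S$, and there are at most $\binom{2K}K\le4^K$ possible vectors $(s_j)$.

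For $l\in I_j$ put $\alpha_{lj}=\lfloor m_ju_{lj}^2/s_j^2\rfloor+1$. These positive integers sum over $l$ to at most $2m_j$. For each $j$ there are therefore at most $4^{m_j}$ possibilities.

Fix all these choices. Give weight $\alpha_{lj}/(2m_jn)$ to every input of task $l\in I_j$, and weight zero to the other inputs. The weights sum to at most one. Let $W_jf$ be the weighted vector of values of $f$, as in (1). The contribution of feature $j$ to the network is

$$s_j\sqrt{2n}\ \beta_j\odot W_jf_j,\qquad\beta_{lj}=\frac{u_{lj}}{s_j}\sqrt{\frac{m_j}{\alpha_{lj}}}\in[-1,1].$$

Here $\beta_j\odot$ multiplies the block of task $l\in I_j$ by $\beta_{lj}$.

Write $\omega=\sqrt N\,G_h$. By the definition of $G_h$ and Sudakov's inequality, $W_j\mathcal F$ is a union of at most $e^{h+m_j}$ cells of width at most $\omega$ and diameter at most $c\omega/\sqrt{m_j}$. For each $j$ fix a cell $B_j$ and a point $z_j\in B_j$, and set

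$$\mathcal R_j=\{\beta\odot(z-z_j):z\in B_j,\ \beta\in[-1,1]^{I_j}\}.$$

This set lies in the convex hull of $2^{m_j}$ reflected copies of $B_j-z_j$. The concentration bound gives $w(\mathcal R_j)\le c\omega$.

Counting the choices, $\mathcal A$ is a union of at most $e^{hK+4D}$ parts, each contained in a set $E+\mathcal R$. The subspace $E=\bigoplus_lE_l$ has $\dim E_l\le K_l$, where $E_l$ is spanned by the $l$-th blocks of $z_1,\dots,z_{K_l}$. The remainder is $\mathcal R=\sqrt{2n}\sum_js_j\mathcal R_j$, and

$$w(\mathcal R)\le c\sqrt{mn}\,\bar S\omega=c\nu/\kappa .$$

**Step 2.** Fix one part $B$, and let $\Pi$ be the projection onto its subspace $E$. The part lies in the box $\{y:|y_i^l|\le e^{b_l}\}$. Choose $y^0$ in this box so that $\tau y^0$ is coordinatewise nearest to $a$. On $[-e^{b_l},e^{b_l}]$ we have $\tau'\ge e^{-2b_l}$. Thus every $y$ in the box satisfies

$$|\tau(y_i^l)-a_i^l|\ge|\tau(y_i^l)-\tau((y^0)_i^l)|\ge e^{-2b_l}|y_i^l-(y^0)_i^l|.\tag{11}$$

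Choose orthonormal bases of the $E_l$, and tile $E$ by the cubes $\Pi y^0+\kappa^{-1}(z+[0,1)^{\dim E})$ with $z\in\mathbb Z^{\dim E}$. Let $B_z$ consist of the points of $B$ whose projection lies in cube $z$. Then $B_z$ is contained in the sum of that cube and $(I-\Pi)\mathcal R$. Two applications of the Sudakov-Fernique inequality give

$$w(\kappa\,\tau B_z)\le w(\kappa B_z)\le D+c\nu .$$

Apply Vitale's inequality to $\kappa(\tau B_z-a)$. This uses half of the quadratic term in (10), and we bound the other half by (11). With $\Delta(i)=\min(|i|,|i+1|)$, the contribution of $B_z$ to (10) is at most

$$\exp\Big(D+c\nu-\frac12\sum_le^{-4b_l}\sum_{j\le\dim E_l}\Delta(z_{lj})^2\Big).$$

For $b\ge1$,

$$\sum_{i\in\mathbb Z}\exp\big(-e^{-4b}\Delta(i)^2/2\big)\le2+\sqrt{2\pi}\,e^{2b}\le e^{4b}.$$

Summing over $z$ bounds the contribution of $B$ by $\exp(D+c\nu+4\sum_lK_lb_l)$. Summing over the parts proves (10).

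Finally, assign to each network the type given by its $K_l$ and $b_l$, a minimizing $h$ in $\Omega(F)$, and $\nu=\lfloor\kappa NSG_h\rfloor+1$. With $c_0=2(c_1+2)$,

$$\Omega(F)\ge(c_1+2)\Big[\sum_lK_lb_l+hK+\nu\Big].$$

By (10), the expectation in Lemma 2 is at most

$$\Big(\sum_{k,b\ge1}e^{-2kb}\Big)^m\ \sum_{h\ge0}e^{-2h}\ \sum_{\nu\ge1}e^{-2\nu}\le1 .\qquad\square$$
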